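# THE UNCORRECTED ALTERNATING DIRECTION METHOD CAN DIVERGE UNDER EVERY ORDERING RULE AND EVERY PARAMETER RULE WITH PRESCRIBED BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random or self-adaptive rule can replace the correction step of the multi-block alternating direction method. Prescribe positive lower and upper bounds for a scalar penalty, a dual step factor and the weight of a quadratic proximal term. We construct a problem with three strongly convex blocks and Lipschitz gradients on which the uncorrected method diverges exponentially from an open cone of starting points. It does so for every sequence of sweep orders and every sequence of parameters within the bounds. The same conclusion holds without proximal terms for a convex problem with sufficiently many blocks, provided the dual step factors stay in a prescribed compact subset of (0,2). In particular, the randomly permuted method can diverge for every realization of its permutations.

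**Keywords.** Alternating direction method; Correction step; Self-adaptive rule; Random permutation; Separable convex programming.

## 1. INTRODUCTION

This paper concerns the separable convex program

$$\min\Big\{\sum_{i=1}^N\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^NA_ix_i=b,\ x_i\in\mathbb R^{n_i}\Big\}.\tag{1.1}$$

The direct alternating direction method (ADM) minimizes the augmented Lagrangian over one block after another and then updates the multiplier. Chen, He, Ye and Yuan [2] showed that it can diverge for $N=3$. Xu and Wang [12] gave a counterexample with $A_3=I$. Xu [13] presented numerical examples that need increasingly large proximal terms. These examples use a fixed order and constant parameters.

A standard remedy is to correct the result of each sweep, as in He, Tao and Yuan [7]. Bnouhachem [1] combined three devices for $N=3$: a square quadratic proximal (SQP) term, a self-adaptive parameter and a correction step. This combination raises the question whether regularization and a sufficiently good adaptive rule can make the correction unnecessary.

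There is some evidence that they might. Self-adaptive penalties are well established for two blocks [8]. Sun, Luo and Ye [11] proved that a new random order in each sweep makes the mean iterate converge for nonsingular linear systems. Chen, Li, Liu and Ye [3] extended this to convex quadratic programs. An adaptive rule has more freedom still, since it can react to the iterates.

We give two negative answers. In both, the parameters are scalars, and their positive bounds are fixed before the problem is chosen.

* With a quadratic proximal term, one three-block problem defeats all sequences of orders and parameters (Theorem 4.1).
* Without proximal terms, the same is true when $N$ is large enough and the dual step factors are bounded away from 0 and 2 (Theorem 4.2).

The problem and the starting point do not depend on the rule. The results therefore cover periodic, random and greedy rules, and even rules that know the solution. We know of no earlier example that diverges for all sequences of orders.

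The construction is a direct sum of slow oscillators of two kinds. Those of the first kind grow unless the order changes in a positive fraction of the sweeps. Those of the second kind gain energy from such changes. A rule can damp a few oscillators of the second kind by resonance, but it cannot damp many with widely separated frequencies. We borrow three classical ideas: dissipation-induced instability [10], parametric pumping of a swing, and orthogonality of martingale differences.

## 2. THE METHOD AND THE PROPOSED PROBLEMS

We write $|\cdot|$ for the Euclidean norm, $w=(x,\lambda)$, and $\mathscr W^*$ for the set of KKT points of (1.1). All objectives below are differentiable.

**Algorithm 2.1.**

*Step 1.* Choose an order of the $N$ blocks and numbers $\beta_k,\gamma_k>0$ and $p_k,\rho_k\ge0$. Put $\chi_{ji}=1$ if block $j$ precedes block $i$, $\chi_{ii}=\rho_k$, and $\chi_{ji}=0$ otherwise.

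*Step 2.* In the chosen order, solve

$$\nabla\theta_i(x_i^{k+1})+p_k(x_i^{k+1}-x_i^k)=A_i^\top\Big[\lambda^k-\beta_k\Big(Ax^k-b+\sum_j\chi_{ji}A_j(x_j^{k+1}-x_j^k)\Big)\Big].\tag{2.1}$$

*Step 3.* Set $\lambda^{k+1}=\lambda^k-\tau_k(Ax^{k+1}-b)$, where $\tau_k=\gamma_k\beta_k$.

We call the vector in square brackets the multiplier *seen by block $i$*. Fix $\Lambda\ge1$. We work under one of the following assumptions.

**Assumption A.** $\beta_k,\gamma_k,p_k\in[1/\Lambda,\Lambda]$ and $\rho_k\in[0,\Lambda]$ for all $k$.

**Assumption B.** $p_k=0$, $\rho_k=1$, $\beta_k\in[1/\Lambda,\Lambda]$ and $\gamma_k\in[1/\Lambda,2-1/\Lambda]$ for all $k$.

**Remark 2.1.** Assumption B gives the direct ADM. Assumption A includes the proximal ADM ($\rho_k=1$) and the linearized ADM ($\rho_k=0$). The latter is the exact prediction step of [1] with scalar weights, once the SQP term is replaced by its first-order part at a positive point.

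We next define the components of our problems. Their right-hand side is zero, so the letter $b$ will be reused.

A *team* is a set of $3n$ blocks, with $n$ odd. Under Assumption A, put $n=1$, $\delta=0$ and $t_k=1/p_k$. Under Assumption B, $n$ will be large, and we put $\delta=1/n$ and $t_k=1/\beta_k$. A *configuration* is a partition of the team into sets $G_1,G_2,G_3$ of size $n$, together with a *host* $H\in G_3$. Let

$$e_0=\tfrac1{\sqrt3}(1,1,1)^\top,\qquad e_1=\tfrac1{\sqrt2}(1,-1,0)^\top,\qquad e_2=\tfrac1{\sqrt6}(1,1,-2)^\top.$$

**Definition 2.1.** A *cell* is determined by a configuration and numbers $\kappa\ge0$, $h\ge1$ and $m,\varepsilon\in(0,\frac12)$. Each block $i$ of the team owns a scalar $u_i$, and the host also owns $z=(z_0,z_1,z_2,z_3)$. Define $U\in\mathbb R^3$ by $U_l=n^{-1/2}\sum_{i\in G_l}u_i$. The objective is $\Psi(z)/m$, where

$$\Psi(z)=\frac12|z|^2+\kappa\,\frac{z_0^2z_1z_3}{z_0^2+z_1^2+z_3^2}\qquad(0/0:=0).$$

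The constraints are

$$z_0+m^2e_0^\top U=0,\quad z_1-m\varepsilon e_1^\top U=0,\quad z_2-\sqrt{mh\varepsilon}\,e_2^\top U=0,\quad\varepsilon(z_3+e_1^\top U)=0.\tag{2.2}$$

Under Assumption A, we add $\frac{\varepsilon^2}2\sum_iu_i^2$ to the objective. Under Assumption B, we instead add, for each $i$ in the team, the constraint

$$u_i+\sum_{j\ne i}u_{ij}=0.\tag{2.3}$$

Here $j$ runs over all other blocks of the whole problem, and $u_{ij}$ is a new variable of block $j$ with zero cost.

The fraction in $\Psi$ is homogeneous of degree two and smooth away from the origin of $\mathbb R^3$, so its gradient is Lipschitz. Hence $\Psi$ is strongly convex for small $\kappa$. Differentiation gives $\partial_2\Psi=z_2$ and

$$|\partial_\alpha\Psi(z)-z_\alpha|\le\kappa|z_0|,\qquad\partial_0\Psi(z)=z_0\Big(1+\frac{2\kappa z_1z_3(z_1^2+z_3^2)}{(z_0^2+z_1^2+z_3^2)^2}\Big).\tag{2.4}$$

Every subproblem (2.1) is strongly convex, because of the proximal term or of the rows (2.3). Our problems are direct sums of cells. Different cells have no variable or constraint in common, but they receive the same orders and parameters.

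To write the iteration for one cell, let $\mu$ be the multiplier of the last row of (2.2). Put

$$\sigma=e_1^\top U,\qquad X=he_2^\top U,\qquad(Y_0,Y_1,Y_2,Y_3)=\big(-\tfrac m\varepsilon e_0^\top U,\ \sigma,\ X,\ \mu\big),$$

$$s_0=s_1=s_3=m\varepsilon,\qquad s_2=\sqrt{m\varepsilon/h},\qquad Z_\alpha=z_\alpha/s_\alpha,\qquad y_\alpha=Z_\alpha-Y_\alpha.$$

The first three rows of (2.2) read $s_\alpha y_\alpha=0$, for $\alpha=0,1,2$. Write their multipliers as $s_\alpha\nu_\alpha/m$, and the values seen by block $i$ as $s_\alpha v^i_\alpha/m$. Let $v_3^i$ be the value seen in the last row.

We usually omit $k$. A superscript $+$ denotes the value after the sweep, $\Delta$ the change in the sweep, and $\Delta_j$ the change made by block $j$. Algorithm 2.1 gives

$$v_\alpha^i=\nu_\alpha-m\beta\Big(y_\alpha+\sum_j\chi_{ji}\Delta_jy_\alpha\Big),\qquad\nu_\alpha^+=\nu_\alpha-m\tau y_\alpha^+\qquad(\alpha\le2),\tag{2.5}$$

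$$v_3^i=\mu-\varepsilon\beta\Big(\sigma+z_3+\sum_j\chi_{ji}\Delta_j(\sigma+z_3)\Big),\qquad\mu^+=\mu-\varepsilon\tau(\sigma^++z_3^+),\tag{2.6}$$

$$\partial_\alpha\Psi(Z^+)+mp\,\Delta Z_\alpha=v_\alpha^H\qquad(\alpha\le3),\tag{2.7}$$

$$\Delta_iU_l=\frac{\varepsilon t}n(F^i_l+\xi_i)\quad(i\in G_l),\qquad F^i=(v_3^i-m\varepsilon v_1^i)e_1-v_2^ie_2+m^2v_0^ie_0.\tag{2.8}$$

Under Assumption A, $F^i$ has the additional term $-\varepsilon U^+$, and $\xi_i=0$.

Under Assumption B, (2.8) is obtained as follows. Let $\ell_i$ and $R_i$ be the multiplier and residual of (2.3). By (2.1), every block $j\ne i$ sees the value 0 in this row, and block $i$ sees $-\varepsilon n^{-1/2}F^i_l$. If $i$ has a predecessor in the sweep, subtracting the two values gives (2.8) with $\xi_i=0$. If $i$ is first among all $N$ blocks, then $\xi_i=\sqrt n(\ell_i-\beta R_i)/\varepsilon$. Moreover,

$$\ell_i-\beta R_i^+=\tilde v_i,\qquad\ell_i^+=(1-\gamma)\ell_i+\gamma\tilde v_i,\qquad\tilde v_i\in\{0,-\varepsilon n^{-1/2}F_l^i\},\tag{2.9}$$

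where $\tilde v_i$ is the value seen by the last block.

Under Assumption B, a sweep is *exceptional* for a team if its first block belongs to that team. Under Assumption A, no sweep is exceptional. Let $K=\lceil\varepsilon^{-2}\rceil$. A time $k\ge K$ is *calm* if none of the sweeps $k-K,\dots,k$ is exceptional. Put

$$(\sigma,\mu)=r(\sin\vartheta,\cos\vartheta),\quad S=|(\sigma,\mu,X)|,\quad g=\mu e_1-Xe_2,\quad\eta_\alpha=\nu_\alpha-Y_\alpha\ \ (\alpha\le2).$$

**Definition 2.2.** A starting point of a cell is *prepared* if

* $r>0$;
* $X$, $Y_0$ and all $y_\alpha,\eta_\alpha$ have modulus at most $\varepsilon r$;
* under Assumption B, all $\ell_i,R_i$ have modulus at most $\varepsilon^2r$.

For each $(\sigma,\mu)$ there is a *reference point*, linear in $(\sigma,\mu)$, at which the quantities in the last two items vanish. It has $U=\sigma e_1$, $Z=(0,\sigma,0,\mu)$ and $\nu=(0,\sigma,0)$.

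We shall use a maximum with fading memory. For a fixed time $k$, set

$$[f]=\max_{0\le k'\le k}(1-m^4)^{k-k'}|f_{k'}|.$$

**Lemma 2.1.** *We have $[f]\le2[f^+]+(1-m^4)^k|f_0|$. Suppose that in each sweep $|f^+|\le(1-s)|f|+s\phi$ for some $s\in[2m^4,1]$. Then $[f^+]\le2[\phi]+(1-m^4)^k|f_0|$.*

*Proof.* The first claim is a shift of the index. The second is immediate if the maximum defining $[f^+]$ is attained at $k'=0$. Otherwise, at the maximizing index, $[f^+]\le\frac{1-s}{1-m^4}[f^+]+s[\phi]$. Since $s-m^4\ge s/2$, the claim follows. ∎

## 3. BASIC RESULTS

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\Lambda$. Constants $C'$, and those in $O'(\cdot)$, may also depend on $n,h,m$. None depends on $\varepsilon$, $k$, $N$ or the choices in Step 1.

The parameters of a cell are chosen in the following order:

1. a small $\kappa_0>0$, with $\kappa\in\{0,\kappa_0\}$;
2. a large odd $n$, under Assumption B;
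3. a large $h$;
4. any sufficiently small $m$;
5. any sufficiently small $\varepsilon$.

Each threshold depends only on $\Lambda$ and the preceding choices. All lemmas are understood in this sense, and all cells start at prepared points.

The first lemma shows that $(\sigma,\mu,X)$ moves slowly and controls the other scaled variables.

**Lemma 3.1.** *At every time,*

$$\Delta\mu=-\varepsilon\tau\sigma+O'(\varepsilon^2S),\qquad\Delta U=\varepsilon t\big(g+O((m^4+\delta)|g|)\big)+O'(\varepsilon^2S),\tag{3.1}$$

$$F^i=g+m^2v_0^ie_0+O'(\varepsilon S).\tag{3.2}$$

*At calm times,*

$$\nu_0,\ y_0,\ Z_0,\ Z_0^+,\ y_1^+,\ y_3^+,\ v_0^i=O(m^2|g|)+O'(\varepsilon S).\tag{3.3}$$

*Proof.* Fix $k$. Put $F=\max_i|F^i|$ and $\xi=n^{-1}\sum_i|\xi_i|$. Let $\Sigma$ be the sum of $[F]$ and the brackets of all $Y_\alpha,Z_\alpha,\nu_\alpha,Y_\alpha^+,Z_\alpha^+,\nu_\alpha^+$. In this proof, $P\lesssim Q$ means $P\le CQ+C'\varepsilon\Sigma$. Since the start is prepared, the initial terms in our uses of Lemma 2.1 are absorbed in $C'\varepsilon\Sigma$.

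Under Assumption B, we have $|1-\gamma|\le1-1/\Lambda$. Thus (2.9) and Lemma 2.1, applied to $\sqrt n\,\ell_i/\varepsilon$, give $[\xi_i]\lesssim[F]$. At most one $\xi_i$ is nonzero in a sweep. Under either assumption, therefore,

$$[\xi]\lesssim\delta[F].\tag{3.4}$$

*The first three rows.* For $\alpha\le2$, put $D_\alpha=\sum_j|\Delta_jY_\alpha|$ and $B_\alpha=|y_\alpha|+|y_\alpha^+|+D_\alpha$. By (2.8),

$$[D_0]\lesssim m[F],\qquad[D_1]+[D_2]\lesssim0.$$

Let $f_\alpha=\partial_\alpha\Psi(Z^+)-Z_\alpha^+$. Equations (2.5) and (2.7) yield

$$v_\alpha^i=Y_\alpha+\eta_\alpha+O(mB_\alpha),\tag{3.5}$$

$$y_\alpha^+=\eta_\alpha-f_\alpha-\Delta Y_\alpha+O(mB_\alpha),\qquad\eta_\alpha^+=\eta_\alpha-m\tau y_\alpha^+-\Delta Y_\alpha.$$

Substitute the formula for $y_\alpha^+$ into that for $\eta_\alpha^+$, and apply Lemma 2.1 with $s=m\tau$. After absorbing the terms $m[y_\alpha]$ and $m[y_\alpha^+]$, we obtain

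$$E_\alpha:=[\eta_\alpha]+[\eta_\alpha^+]+[y_\alpha]+[y_\alpha^+]\lesssim[f_\alpha]+m^{-1}[\Delta Y_\alpha]+m[D_\alpha].\tag{3.6}$$

Since $f_2=0$, it follows that $E_2\lesssim0$ and $[v_2^i-X]\lesssim0$. Also, $[v_3^i-\mu]+[\Delta\mu]\lesssim0$ by (2.6), and $[v_1^i]+[U^+]\le C'\Sigma$. Hence

$$[F^i-g-m^2v_0^ie_0]\lesssim0.\tag{3.7}$$

*The variable $Y_0$.* Let $\bar v$ be the mean of $v_0^i$ over the team. Since $e_0^\top g=0$, equations (2.8) and (3.7) give

$$[\Delta Y_0+m^3t\bar v]\lesssim m[\xi].$$

Insert (3.5) and apply Lemma 2.1 with $s=m^3t$. With $M=E_0+[Y_0]+[Y_0^+]$, we get

$$M\lesssim E_0+m^2[F]+m^{-2}[\xi],\qquad[\Delta Y_0]\lesssim m^3M+m^5[F]+m[\xi].$$

By (2.4), $[f_\alpha]\le\kappa M$. Thus (3.6) gives $E_0\lesssim(\kappa+m^2)M+m^2[F]+[\xi]$. For small $\kappa_0$ and $m$, these inequalities and (3.5) imply

$$M+[v_0^i]\lesssim m^2[F]+m^{-2}[\xi].\tag{3.8}$$

By (3.4), (3.7) and the smallness of $m^4+\delta$,

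$$[F^i-g]\lesssim(m^4+\delta)[F],\qquad[F]\lesssim[g].\tag{3.9}$$

Equation (2.7) with $\alpha=3$ reads

$$y_3^++mp\,\Delta y_3=-f_3+(v_3^H-\mu)-(1+mp)\Delta\mu.$$

Together with (3.6) for $\alpha=1$, this gives

$$E_1+[y_3]+[y_3^+]\lesssim M.\tag{3.10}$$

*Removal of the memory.* We have shown that $\Sigma\le C'[S]+C'\varepsilon\Sigma$. Hence $\Sigma\le C'[S]$ and $|\Delta(\sigma,\mu,X)|\le C'\varepsilon[S]$ at every time. Take $C'\varepsilon\le m^4/2$. Induction on $k$ gives $[S]=S_k$ and

$$(1-m^4)^{k-k'}\max_{k'\le k''\le k}S_{k''}\le(1-m^4/2)^{k-k'}S_k.$$

Since $|\Delta g|\le C'\varepsilon S$, it follows that

$$(1-m^4)^{k-k'}|g_{k'}-g_k|\le C'\varepsilon(k-k')(1-m^4/2)^{k-k'}S_k.$$

Therefore $[g]\le|g_k|+O'(\varepsilon S_k)$. Now (3.1) and (3.2) follow from (2.6), (2.8), (3.4), (3.7) and (3.9).

If $k$ is calm, then $\xi$ vanishes in the sweeps $k-K,\dots,k$. So $[\xi]\le C'(1-m^4/2)^KS_k=O'(\varepsilon S_k)$, and (3.8)–(3.10) give (3.3). ∎

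**Lemma 3.2.** *At every time, $r>0$, $|X|\le r$, $|\Delta(\sigma,\mu)|\le C\varepsilon r$ and $c\varepsilon\le\Delta\vartheta\le C\varepsilon$.*

*Proof.* Suppose that $r>0$ and $|X|\le r$, as is true initially. Then $S,|g|\le2r$. For small $m^4+\delta$ and $\varepsilon$, (3.1) gives $|\Delta(\sigma,\mu)|\le C\varepsilon r$ and

$$|X^+|\le(1-\varepsilon ht)|X|+\tfrac12\varepsilon htr\le(1-\tfrac12\varepsilon ht)r.$$

For large $h$, this is at most $(1-C\varepsilon)r\le r^+$, which completes the induction. Finally, (3.1) gives

$$\mu\Delta\sigma-\sigma\Delta\mu=\varepsilon\big(t\mu^2+\tau\sigma^2+O((m^4+\delta)r^2)\big)\ge c\varepsilon r^2.$$

This proves the bounds on $\Delta\vartheta$. ∎

We now compute the effect of the order. Define

$$\mathcal L_{ll'}=\frac1{n^2}\sum_{i\in G_l}\sum_{j\in G_{l'}}\chi_{ji},\qquad q=\frac{\beta t}{\sqrt6\,n}\Big(\sum_{i\in G_1}\chi_{Hi}-\sum_{i\in G_2}\chi_{Hi}\Big),$$

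$$a=t-\frac{m^4\beta t^2(2\rho-1)}{6n},\qquad b=\frac{m^4\beta t^2}{3\sqrt3}\Big(\mathcal L_{12}+\mathcal L_{23}+\mathcal L_{31}-\frac32\Big).$$

These numbers do not depend on $\varepsilon$. The sign of $b$ depends only on the order of the team. Since $n$ is odd and $\mathcal L_{12}+\mathcal L_{23}+\mathcal L_{31}\in n^{-2}\mathbb Z$,

$$cm^4n^{-2}\le|b|\le Cm^4.\tag{3.11}$$

Put $d_k=q_k(q_k-q_{k-1})$, with $q_{-1}=0$. A time $k$ is *settled* if all the times $k-K-1,\dots,k$ are calm.

**Lemma 3.3.** *At calm times,*

$$\begin{aligned}\Delta\sigma&=\varepsilon\big(a\mu+bX+O(m^5|g|)\big)+O'(\varepsilon^2r),\\ \Delta X&=\varepsilon h\big(b\mu-aX+O(m^5|g|)\big)+O'(\varepsilon^2r).\end{aligned}\tag{3.12}$$

*At settled times,*

$$\Delta\sigma=\varepsilon\Big(a-\frac{m^5d}{1+\kappa\sin2\vartheta}\Big)\mu+O(\varepsilon m^6r).\tag{3.13}$$

*Proof.* Let $k$ be calm. For $j\in G_l$, the increment $\Delta_jy_0$ equals $mtF_l^j/(\sqrt3n)$, plus $\Delta Z_0$ if $j=H$. By Lemma 3.1, $F^j=g+O(m^4|g|)+O'(\varepsilon r)$. Hence (2.5) becomes

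$$v_0^i=\nu_0-m\beta y_0-m\beta\chi_{Hi}\Delta Z_0-\frac{m^2\beta t}{\sqrt3\,n}\sum_l\sum_{j\in G_l}\chi_{ji}g_l+O(m^6|g|)+O'(\varepsilon r).\tag{3.14}$$

Insert this in (3.2) and (2.8). The first two terms contribute only a multiple of $e_0$ to $\Delta U$. The double sum contributes $-\varepsilon m^4\beta t^2\mathcal Lg/3$. Since $\mathcal L+\mathcal L^\top=3e_0e_0^\top+\frac{2\rho-1}nI$ and $e_1\times e_2=e_0$, we have

$$e_1^\top\mathcal Le_1=e_2^\top\mathcal Le_2=\frac{2\rho-1}{2n},\qquad e_1^\top\mathcal Le_2=-e_2^\top\mathcal Le_1=\frac{\mathcal L_{12}+\mathcal L_{23}+\mathcal L_{31}-\frac32}{\sqrt3}.$$

Projection on $e_1$ gives

$$\Delta\sigma=\varepsilon\big(a\mu+bX-m^3q\,\Delta Z_0+O(m^8|g|)\big)+O'(\varepsilon^2r).\tag{3.15}$$

Projecting also on $e_2$, and bounding $\Delta Z_0$ by (3.3), we obtain (3.12).

At calm times, (3.12) and Lemma 3.2 imply

$$|X^+|/r^+\le(1-c\varepsilon h)|X|/r+C\varepsilon hm^4.$$

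Let $k$ be settled. Since $(1-c\varepsilon h)^K\le e^{-c/\varepsilon}$, we have $|X|\le Cm^4r$ at times $k-1$ and $k$. At both times, use (3.14) with $i=H$. As $\chi_{jH}=1-\chi_{Hj}$ for $j\in G_1\cup G_2$, it gives

$$v_0^H=\nu_0+m^2q\mu+O(m^3r).$$

By (3.3), $(Z_0^+,Z_1^+,Z_3^+)=(0,\sigma,\mu)+O(m^2r)$. Therefore (2.4) and (2.7) yield

$$Z_0^+=\frac{\nu_0+m^2q\mu}{1+\kappa\sin2\vartheta}+O(m^3r).$$

Between the two times, $\nu_0$ changes by $O(m^3r)$, by (2.5) and (3.3). The changes of $\mu$ and $\vartheta$ are $O(\varepsilon r)$ and $O(\varepsilon)$. Subtraction gives

$$\Delta Z_0=\frac{m^2(q_k-q_{k-1})\mu}{1+\kappa\sin2\vartheta}+O(m^3r).$$

Substituting this in (3.15) proves (3.13). ∎

## 4. THE DIVERGENCE OF THE METHOD

Fix a team. Among the sweeps $0,\dots,T-1$, let $\mathcal E(T)$ count the exceptional ones. Let $\mathcal S(T)$ count those in which the relative order of the team differs from that in the preceding sweep.

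We first treat rules that seldom change the order.

**Lemma 4.1.** *Take two identical cells with $\kappa=0$, started sufficiently near the reference points for $(1,0)$ and $(0,1)$. There are $\omega_1,C_1>0$, depending only on $\Lambda$ and the cell parameters, such that their radii satisfy*

$$\log\max\{r_T,\tilde r_T\}\ge\omega_1T-C_1\big(1+\mathcal S(T)+\mathcal E(T)\big).\tag{4.1}$$

*Proof.* Fix the choices in Step 1. The iteration of the cell is then linear. Every nonzero linear combination of the two starting points is prepared, so Section 3 applies to every nonzero trajectory in their span. By Lemma 3.2, $(\sigma_k,\mu_k)$ are coordinates on this span. We can therefore write

$$X_k=P_k\sigma_k+Q_k\mu_k,\qquad|P_k|,|Q_k|\le1.$$

Let $V_k$ be the determinant of the map $(\sigma_k,\mu_k)\mapsto(\sigma_{k+1},\mu_{k+1})$. At all times, $V_k=1+O(\varepsilon)\ge\frac12$.

At a calm time, apply (3.1) and (3.12) to the trajectories whose current coordinates are $(1,0)$ and $(0,1)$. For the first of these, $|g|=|P|$. Using $X^+=P^+\sigma^++Q^+\mu^+$, we find

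$$\begin{aligned}\Delta P&=-\varepsilon h\big(a+O(m^4)\big)P+\varepsilon\tau Q+O'(\varepsilon^2),\\ \Delta Q&=\varepsilon h\big(b-aQ+O(m^5)\big)+O(\varepsilon|P|)+O'(\varepsilon^2),\\ V&=1+\varepsilon\big(b+O(m^5)\big)P+O'(\varepsilon^2).\end{aligned}$$

Suppose that $k\ge5K$, and that the sweeps $k-5K,\dots,k$ contain no exceptional sweep and no change of the team's order. Then $b$ has constant sign there. Changing the signs of $b,P,Q$ if necessary, we may assume $b>0$.

We use the recursions on four consecutive intervals of length $K$, starting at $k-4K$. Over each interval, the initial value is damped by a factor at most $e^{-c/\varepsilon}$. Each bound below, once reached, persists up to time $k$.

1. For large $h$, the two recursions give $|P^+|+|Q^+|\le(1-c\varepsilon h)(|P|+|Q|)+C\varepsilon hm^4$. Hence $|P|+|Q|\le Cm^4$ after the first interval.
2. The recursion for $P$ then gives $|P|\le Cm^4/h$.
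3. For $h\ge Cn^2$ and small $m$, (3.11) and the recursion for $Q$ give $Q\ge cm^4/n^2$.
4. The recursion for $P$ finally gives $P\ge cm^4/(n^2h)$.

Thus $V_k\ge1+c\varepsilon m^8/(n^4h)$. This holds for all $k<T$ except at most $(5K+1)(1+\mathcal S(T)+\mathcal E(T))$ of them. The product $r_T\tilde r_T$ is at least the area spanned by the two planar states, and this area is at least $\frac12\prod_{k<T}V_k$. Taking logarithms gives (4.1). ∎

The next lemma treats rules that change the order often. It uses many frequencies because a rule can damp a single cell through the variation of $a_k$ and $\tau_k$.

**Lemma 4.2.** *Fix a configuration, $\kappa=\kappa_0$ and a small $m$. Let $J=\lceil m^{-12}\rceil$, and let $L\ge m^{-6}$ be a sufficiently large integer. Take $J$ cells that differ only in $\varepsilon_j=L^{1-2j}$, $j=1,\dots,J$, with initial radii in $[\frac12,2]$. Then*

$$\frac1J\sum_{j=1}^J\frac{\log r_{j,T}}{\varepsilon_j}\ge cm^5\sum_{k<T}(q_k-q_{k-1})^2-Cm^6T-C_2\big(1+\mathcal E(T)\big),\tag{4.2}$$

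*where $C_2$ depends only on $\Lambda$ and the cell parameters.*

*Proof.* By Lemma 3.2, after enlarging $C_2$, we may assume that $L^{2J}$ divides $T$. The vectors

$$\zeta_k=(a_k-m^5d_k,\ \tau_k,\ d_k)$$

are common to all $J$ cells. They are bounded by $C$, and their first two entries are at least $c$.

Divide $\{0,\dots,T-1\}$ into consecutive intervals of length $L^{2j}$. Let $\zeta_k^{(j)}$ be the mean of $\zeta$ over the interval containing $k$. These partitions are nested, so the differences $\zeta^{(j)}-\zeta^{(j-1)}$ are mutually orthogonal. Their squared norms sum to at most $CT$. By the Cauchy–Schwarz inequality,

$$\frac1J\sum_{j=1}^J\sum_{k<T}|\zeta_k^{(j)}-\zeta_k^{(j-1)}|\le\frac{CT}{\sqrt J}\le Cm^6T.\tag{4.3}$$

Consider cell $j$ on one interval $I$ of length $L^{2j}$. Let $\bar\zeta=(\bar a,\bar\tau,\bar d)$ be the mean over $I$, and put

$$\varphi=\tfrac12\log(\bar\tau\sigma^2+\bar a\mu^2)=\log r+O(1).$$

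At settled times, (3.1), (3.13) and Taylor's formula give

$$\frac{\Delta\varphi}{\varepsilon_j}=\Gamma(\vartheta_k)\cdot\zeta_k+O(m^6),\qquad\Gamma(\vartheta)=\frac{\sigma\mu}{\bar\tau\sigma^2+\bar a\mu^2}\Big(\bar\tau,\ -\bar a,\ \frac{m^5\bar\tau\kappa\sin2\vartheta}{1+\kappa\sin2\vartheta}\Big).\tag{4.4}$$

At other times, the same formula holds with error $O(1)$.

The function $\Gamma$ is bounded and Lipschitz, with constants $C$. By Lemma 3.2, $\Gamma(\vartheta_k)$ varies by $O(1/L)$ on each subinterval of length $L^{2j-2}$. Consequently,

$$\sum_{k\in I}\Gamma(\vartheta_k)\cdot(\zeta_k-\bar\zeta)\ge-C\sum_{k\in I}|\zeta_k^{(j)}-\zeta_k^{(j-1)}|-\frac{C|I|}L.\tag{4.5}$$

In $\Gamma\cdot\bar\zeta$, the first two terms cancel. What remains is $\Gamma_3\bar d$, and $cm^5\sin^22\vartheta\le\Gamma_3\le C$. By Lemma 3.2, the angle advances by at least $cL$ over $I$, in steps between $c\varepsilon_j$ and $C\varepsilon_j$. Hence the mean of $\sin^22\vartheta_k$ over $I$ is at least $c$. Also,

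$$2d_k=(q_k-q_{k-1})^2+q_k^2-q_{k-1}^2,$$

so $|I|\bar d=\frac12\sum_{k\in I}(q_k-q_{k-1})^2+O(1)$. It follows that

$$\sum_{k\in I}\Gamma(\vartheta_k)\cdot\bar\zeta\ge cm^5\sum_{k\in I}(q_k-q_{k-1})^2-C.\tag{4.6}$$

Sum (4.4) over $I$, using (4.5) and (4.6). Replacing $\varphi$ by $\log r$ at the two ends costs $O(1/\varepsilon_j)=O(|I|/L)$. Now sum over all intervals $I$. The number of unsettled times is at most $(2K+2)(1+\mathcal E(T))$, where $K=\lceil\varepsilon_j^{-2}\rceil$. Averaging over $j$ and applying (4.3) proves (4.2). ∎

**Lemma 4.3.** *There are a finite family of cells on one team, a nonempty open set of starting points, and constants $\omega,\omega_0,C_3>0$ such that*

$$\mathcal E(T)\le\omega_0T\quad\Longrightarrow\quad\log\max_{\rm cells}r_T\ge\omega T-C_3.$$

*The cell parameters and the constants depend only on $\Lambda$, and not on $N$.*

*Proof.* We first show that every change of the team's order gives $|q_k-q_{k-1}|\ge c/n$ for some configuration.

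Under Assumption A, let the host be the middle block of sweep $k$. Then $|q_k|\ge c$, while $q_{k-1}$ is zero or has the opposite sign.

Under Assumption B, $\beta t=1$. For a member $H$ of the team, let $f_H(i)$ be the change of $\chi_{Hi}$ between the two sweeps, where $i$ runs over the other members. Some $f_H$ is not identically zero. If it is constant, then $H$ has changed sides with every other member. In that case, any member $H'$ that is neither first nor last of the team in sweep $k$ has a nonconstant $f_{H'}$. So we can always choose a host $H$ and members $i,i'$ with $f_H(i)\ne f_H(i')$. Take a configuration with this host, $i\in G_1$ and $i'\in G_2$. Either in it or after exchanging $i$ and $i'$, the integer $\sum_{G_1}f_H-\sum_{G_2}f_H$ is nonzero. This proves the claim.

Now fix the two cells of Lemma 4.1 and put $\omega_2=\omega_1/(4C_1)$. For each configuration, add the cells of Lemma 4.2, with a new common value of $m$. Let $\mathcal C$ be the number of configurations, which depends only on $n$. Summing (4.2) over the configurations shows that a fixed positive combination of the logarithms of the radii is at least

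$$m^5\big(cn^{-2}\mathcal S(T)-C\mathcal CmT\big)-\mathcal CC_2\big(1+\mathcal E(T)\big).\tag{4.7}$$

Choose this $m$ so that $C\mathcal Cm\le cn^{-2}\omega_2/2$. Then choose $\omega_0\le\omega_2$ so that $\mathcal CC_2\omega_0\le m^5cn^{-2}\omega_2/4$.

Suppose that $\mathcal E(T)\le\omega_0T$. If $\mathcal S(T)\le\omega_2T$, the right side of (4.1) is at least $\omega_1T/2-C_1$. Otherwise, (4.7) is at least $m^5cn^{-2}\omega_2T/4-\mathcal CC_2$. Either case gives the assertion. ∎

We can now prove the main results.

**Theorem 4.1.** *For every $\Lambda\ge1$, there is a problem (1.1) with $N=3$, $\|A_i\|\le2$, and strongly convex $\theta_i$ with Lipschitz gradients, whose only KKT point is $0$ and which has the following property. There are $\omega>0$ and a nonempty open cone of starting points $w^0$ for which*

$$|w^k|\ge c(w^0)\,e^{\omega k}\qquad(k\ge0)$$

*holds for every sequence of orders and every parameter sequence satisfying Assumption A. The constant $c(w^0)>0$ does not depend on these sequences.*

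*Proof.* Take the direct sum of the cells of Lemma 4.3. The stated properties of $\theta_i$ and $A_i$ follow from Definition 2.1. The variables $z$ show that $A$ has full row rank, so $0$ is the only KKT point.

Under Assumption A, $\mathcal E(T)=0$. Every radius is at most $|w^k|$, so Lemma 4.3 gives the estimate on an open set of starting points. For fixed choices in Step 1, the iteration is positively homogeneous. The estimate therefore extends to the cone generated by this set. ∎

**Theorem 4.2.** *For every $\Lambda\ge1$, there is $N_0$ with the following property. For each $N\ge N_0$, there is a problem (1.1) with convex $\theta_i$, Lipschitz gradients, uniquely solvable subproblems and $0\in\mathscr W^*$, together with $\omega>0$ and a nonempty open cone of starting points $w^0$, for which*

$$\operatorname{dist}(w^k,\mathscr W^*)\ge c(w^0)\,e^{\omega k}\qquad(k\ge0)$$

*holds for every sequence of orders and every parameter sequence satisfying Assumption B. The constant $c(w^0)>0$ does not depend on these sequences.*

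*Proof.* Put $N_0=3n\lceil1/\omega_0\rceil$. Choose $\lceil1/\omega_0\rceil$ disjoint teams, and place the family of Lemma 4.3 on each. A sweep is exceptional for at most one team. Hence, for every $T$, some team has $\mathcal E(T)\le\omega_0T$, and one of its cells has $r_T\ge e^{\omega T-C_3}$.

The origin is a KKT point. At any KKT point, strong convexity of $\Psi$ gives $z=0$ in every cell. The last row of (2.2) then gives $\sigma=0$, and stationarity in $z_3$ gives $\mu=0$. Thus $r_T\le\operatorname{dist}(w^T,\mathscr W^*)$. Positive homogeneity completes the proof as before. ∎

## 5. CONSEQUENCES AND LIMITATIONS

**Corollary 5.1.** *Fix $\beta>0$. For all sufficiently large $N$, there are a convex problem (1.1) with a KKT point and a nonempty open set of starting points from which the randomly permuted ADM of [11], with penalty $\beta$ and unit dual step factor, diverges exponentially for every realization of its permutations.*

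*Proof.* Apply Theorem 4.2 with $\Lambda=\max\{\beta,1/\beta\}$. ∎

In particular, the error of this method need not tend to zero almost surely, in probability or in mean.

**Remark 5.1.** Both theorems apply to any penalty rule with positive bounds that are independent of the problem. This includes the self-adaptive rule of [8], whose relative changes are bounded by a prescribed summable sequence.

**Remark 5.2.** The obstruction comes from the sequential sweep. With $\beta=\gamma=1$ and proximal weight $p=9$, the proximal Jacobian method converges whenever $N=3$, $\|A_i\|\le2$ and a KKT point exists [4]. It therefore solves the problem of Theorem 4.1, although for $\Lambda\ge9$ every sequence of orders fails with the same parameters.

**Remark 5.3.** The order of the quantifiers matters. Our problems, including their Lipschitz constants and convexity moduli, depend on $\Lambda$. Parameters tuned to the objective can give convergence under strong convexity [6] or an error bound [9].

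The theorems do not cover matrix-valued penalties, the nonlinear part of the SQP term, or the negative dual steps used in [5]. The dimensions and $N_0$ are very large and have not been optimized. We have not decided whether Theorem 4.2 holds with $N=3$.

## 6. THE CONCLUSION

For scalar parameters in prescribed compact positive ranges, no rule for the sweep order and the parameters makes the uncorrected ADM converge on all convex problems. With a quadratic proximal term, this already holds for three strongly convex blocks with Lipschitz gradients. For the direct method, with dual step factors in a compact subset of $(0,2)$, it holds for sufficiently many blocks. A general convergence guarantee therefore needs a further ingredient, such as the correction step used in [1, 7].
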